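# Largest vector spaces of linearizations for a two-parameter matrix polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given a generic complex $n\times n$ two-parameter matrix polynomial $Q(\lambda,\mu)$ of degree $d$ and an order $N\ge dn$, we show that the largest dimension of a vector space of $N\times N$ pencils, almost all of which are linearizations of $Q$, is exactly $N^2+\binom N2-\binom{dn}2$. The upper bound comes from a refinement of Gerstenhaber's theorem that involves the genus of the spectral curve. For generic quadratics and $N=3n$ the maximum is $(23n^2-n)/2$. Inside Adhikari's ansatz space it is $7n^2+1$ for every regular quadratic with $n\ge2$. Finally, we apply the result to the generic quadratic two-parameter eigenvalue problem.

**Key words:** two-parameter matrix polynomial, linearization, ansatz space, Gerstenhaber's theorem, spectral curve

**AMS classification:** 15A22, 15A30, 65F15, 14H70

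## 1 Introduction

Let
$$Q(\lambda,\mu)=\sum_{i+j\le d}\lambda^i\mu^jA_{ij},\qquad A_{ij}\in\mathbb C^{n\times n},\tag{1}$$
be a matrix polynomial that is *regular*, that is, $\det Q\not\equiv0$. An $N\times N$ pencil $L=\lambda\widehat A_1+\mu\widehat A_2+\widehat A_3$ is a *linearization* of $Q$ if $PLR=\operatorname{diag}(Q,I_{N-n})$ for some matrix polynomials $P,R$ with nonzero constant determinants [13]. A vector space of linearizations provides free parameters with which to look for a structured or well-conditioned pencil. We ask how many such parameters there can be.

For one parameter, Mackey, Mackey, Mehl and Mehrmann [10] introduced ansatz spaces in which almost every pencil is a linearization. Adhikari [1] carried the construction over to two-parameter quadratics. He obtained a space $\mathbb L(Q)$ of $3n\times3n$ pencils of dimension $9n^2+3$, together with a sufficient condition for a member to be a linearization. The condition holds almost everywhere on a subspace of dimension $7n^2+1$. Bist and Behera [4] gave a version for Newton bases. Linearizations and determinantal representations of small order are constructed in [9, 13, 14]. These works do not bound the dimension of an arbitrary vector space of two-parameter linearizations.

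The closest upper bound known to us is Gerstenhaber's theorem [7]: a linear space of nilpotent $N\times N$ matrices has dimension at most $\binom N2$ (see [15] for extensions). Combined with a trace argument, it gives the bound $N^2+\binom N2$ for our problem. This does not depend on $Q$, and it is not sharp in general.

In this paper we show that the exact maximum, for generic $Q$ and every $N\ge dn$, is
$$N^2+\binom N2-\binom{dn}2 .\tag{2}$$
The main step is a bound for affine families of isospectral pencils (Theorem 2.4), which yields an upper bound for every regular $Q$. We then show that, for regular quadratics with $n\ge2$, the dimension $7n^2+1$ reached in [1] cannot be improved inside $\mathbb L(Q)$. For generic quadratics it can be improved to $(23n^2-n)/2$ by leaving $\mathbb L(Q)$ while keeping the order $3n$, and no further.

## 2 Vector spaces of linearizations for a two-parameter matrix polynomial

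In this section we prove the upper bound and then construct spaces that attain it.

**Definition 2.1.** A complex linear space $\mathbb V$ of $N\times N$ pencils is a *vector space of linearizations* of $Q$, of order $N$, if the linearizations of $Q$ are Zariski dense in $\mathbb V$.

Proportionality is a closed condition, so such a space satisfies
$$\det L\in\mathbb C\cdot\det Q\ \text{ for all }L\in\mathbb V,\qquad \det L\not\equiv0\ \text{ for some }L\in\mathbb V.\tag{3}$$
Our upper bound uses only (3). We restrict the pencils to a line and estimate the image and the kernel of the restriction separately. For the image, the familiar trace orthogonality argument suffices (compare [11]).

**Lemma 2.2.** *Let $\mathbb U$ be a linear space of $N\times N$ pencils $Z+\lambda Y$ satisfying $\det(Z+\lambda Y)=\varphi(\lambda)\det Z$ for a fixed polynomial $\varphi$. If $\mathbb U$ contains a pencil $I+\lambda Y_0$, then $\dim\mathbb U\le N^2$.*

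**Proof:** Comparing coefficients of $\lambda$ gives $\operatorname{tr}(Z^{-1}Y)=\varphi'(0)$ whenever $Z$ is nonsingular. Let $Z+\lambda Y$ and $\lambda Y'$ belong to $\mathbb U$. Apply this identity to $I+\lambda Y_0+s(Z+\lambda Y)$, with and without the extra term $\lambda Y'$, and subtract. We get $\operatorname{tr}((I+sZ)^{-1}Y')=0$ for small $s$, hence $\operatorname{tr}(ZY')=0$. Thus the image and the kernel of $Z+\lambda Y\mapsto Z$ give orthogonal subspaces for the nondegenerate trace form on $\mathbb C^{N\times N}$. ∎

The kernel will be the direction space of a family of isospectral pencils. For $B\in\mathbb C^{N\times N}$ put $\mathcal T_B=\{[B,S]:S\in\mathbb C^{N\times N}\}$, and recall the Kirillov–Kostant form
$$\omega_B([B,S],[B,S'])=\operatorname{tr}(B[S,S'])=\operatorname{tr}([B,S]S').$$
The two expressions show that $\omega_B$ is well defined, skew-symmetric and nondegenerate on $\mathcal T_B$. The centralizer of $B$ has dimension at least $N$, so $\dim\mathcal T_B\le N^2-N$. Therefore
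$$\text{a subspace of }\mathcal T_B\text{ on which }\omega_B\text{ vanishes has dimension at most }\tbinom N2.\tag{4}$$

**Lemma 2.3.** *Let $W\subset\mathbb C^{N\times N}$ be a linear space such that all matrices in $\mathcal A=B_0+W$ have the same characteristic polynomial. Then, for all $B$ in a dense Zariski open subset of $\mathcal A$, we have $W\subset\mathcal T_B$ and $\omega_B(W,W)=0$.*

**Proof:** Regard the variable point $B$ of $\mathcal A$ as a matrix over the field $F=\mathbb C(\mathcal A)$. Its eigenvalues are constants, so $B=gJg^{-1}$ with $g\in GL_N(F)$ and $J$ a constant upper triangular Jordan matrix. On the open set where $g$ is defined and invertible, every $Y\in W$ satisfies
$$Y=\partial_YB=[S_Y,B],\qquad S_Y=(\partial_Yg)g^{-1}.$$
Hence $W\subset\mathcal T_B$. The rational 1-form $\alpha=\operatorname{tr}(Jg^{-1}dg)$ satisfies
$$d\alpha(Y,Y')=-\operatorname{tr}(B[S_Y,S_{Y'}])=-\omega_B(Y,Y').$$
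It remains to prove that $d\alpha=0$. We may assume that $w=\dim W\ge2$.

Complete $\mathcal A$ to $\mathbb P^w$, and let $\mathcal O\subset F$ be the discrete valuation ring of a prime divisor of $\mathbb P^w$. Row reduction, with pivots of least valuation, gives $g=hb$ with $h\in GL_N(\mathcal O)$ and $b\in GL_N(F)$ upper triangular. Since $J$ is upper triangular,
$$\alpha=\operatorname{tr}(B\,dh\,h^{-1})+\sum_iJ_{ii}\frac{db_{ii}}{b_{ii}}.$$
The last sum is closed, and $dh\,h^{-1}$ has no pole along the divisor. The matrix $B$ has no pole along a finite divisor, and at most a simple pole along the hyperplane at infinity. So $d\alpha$ has no finite poles, and a pole of order at most two at infinity. Thus $d\alpha\in H^0(\mathbb P^w,\Omega^2(2))$.

This space is zero. Indeed, by the Euler sequence it consists of the constant 2-forms on $\mathbb C^{w+1}$ whose contraction with the Euler vector field vanishes. ∎

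Lemma 2.3 and (4) already imply Gerstenhaber's inequality. To improve it, we enlarge $W$ by directions on which $\omega_B$ still vanishes. These directions come from the classical Lax flows of $A+tB$. Their commutativity (Step 1 below) is the argument shift method [12], and the residue computation in Step 3 adapts the linearization of these flows on a Jacobian [3, 8]. What makes them useful here is Step 2: the eigenvector bundle cannot move along an affine space.

**Theorem 2.4.** *Let $W\subset\mathbb C^{N\times N}$ be a linear space, and suppose that*
$$\det(yI-A-tB)=p(t,y)\qquad\text{for all }B\in\mathcal A=B_0+W.$$
*Let $p_1,\dots,p_c$ be distinct irreducible factors of $p$, of degrees $e_k$ and geometric genera $g_k$, such that every root of every $p_k(0,y)$ is a simple eigenvalue of $A$. Then*
$$\dim W\le\binom N2-\gamma,\qquad\text{where }\ \gamma=\sum_{k=1}^c(g_k+e_k-1).$$

**Proof:** Since $p$ has total degree $N$ and contains $y^N$, each $p_k$ has degree $e_k$ in $y$. Let $C$ be the disjoint union of the smooth projective models $C_k$ of the curves $p_k=0$. The function $t$ has degree $e_k$ on $C_k$. By hypothesis, its zeros on $C$ are simple; call them $q_1,\dots,q_e$, where $e=\sum e_k$. Let $D$ be its divisor of poles.

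*Step 1: enlarging $W$.* Take $B$ in the open set of Lemma 2.3 and put $X(t)=A+tB$. Near $q_i$, the function $y$ is a simple eigenvalue $y_i(t)$ of $X(t)$. Let
$$P_i(t)=\sum_{j\ge0}t^jP_{i,j}$$
be its spectral projector, and let $U\subset\mathcal T_B$ be the span of all $[B,P_{i,j}]$.

For $Y\in W$, the eigenvalue $y_i(t)$ does not change when $X(t)$ is replaced by $X(t)+stY$. The first order perturbation formula gives $t\operatorname{tr}(YP_i(t))=0$. Thus
$$\omega_B(Y,[B,P_{i,j}])=\operatorname{tr}(YP_{i,j})=0.$$

Next, $[X,P_i]=0$ gives $[A,P_{i,j}]=-[B,P_{i,j-1}]$, where $P_{i,-1}=0$. Using this twice,
$$\operatorname{tr}([B,P_{i,j}]P_{i',l})=\operatorname{tr}(P_{i,j+1}[A,P_{i',l}])=\operatorname{tr}([B,P_{i,j+1}]P_{i',l-1}).$$
After $l+1$ repetitions we reach zero. Hence $\omega_B$ vanishes on $W+U$, and (4) gives
$$\dim(W+U)\le\binom N2.\tag{5}$$

*Step 2: a polynomial family of eigenvectors.* Let $B$ vary again. On the smooth variety $C\times\mathcal A$, the rational matrix $A+tB-yI$ is singular. Near each $\{q_i\}\times\mathcal A$ it has no poles and has corank exactly one. Its kernel is therefore a saturated rank one subsheaf of the trivial bundle of rank $N$. Such a sheaf is reflexive, hence invertible.

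Every line bundle on $C\times\mathcal A$ is pulled back from $C$, because $\mathcal A$ is an affine space. So the inclusion of the kernel is given by a vector $\psi(\cdot,B)$ of sections of one fixed line bundle $\mathcal L$ on $C$, depending polynomially on $B$, with
$$(A+tB-yI)\psi(\cdot,B)=0.\tag{6}$$
By saturation, the zero set of $\psi$ has codimension at least two, so its projection to $\mathcal A$ is not dense. We may thus fix the point $B$ of Step 1 so that $\psi=\psi(\cdot,B)$ has no zeros on $C$.

Near $\{q_i\}\times\mathcal A$ the kernel is a subbundle, so $\psi(q_i,\cdot)$ vanishes nowhere on $\mathcal A$. It equals a fixed eigenvector of $A$ times a polynomial on $\mathcal A$. A polynomial without zeros is constant. Consequently, for $Y\in W$, the derivative $\psi_Y=\partial_Y\psi\in H^0(C,\mathcal L)^N$ satisfies
$$\psi_Y(q_i)=0\quad(1\le i\le e),\qquad (X-yI)\psi_Y+tY\psi=0,\tag{7}$$
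where the second identity is the derivative of (6).

*Step 3: counting the new directions.* Let $\mathcal R$ be the space of tuples $r=(r_1,\dots,r_e)$ with $r_i\in t^{-1}\mathbb C[t^{-1}]$. Let $M_r(t)$ be the principal part at $t=0$ of $\sum_ir_i(t)P_i(t)$. This sum commutes with $X$, so $[X,M_r]$ is holomorphic at $0$. It is also a polynomial in $t^{-1}$, and hence equals its constant term:
$$[X,M_r]=[B,\operatorname{Res}_0M_r]=:u(r)\in U.$$

Suppose that $Y=u(r)$ lies in $W$. Then $Y\psi=(X-yI)M_r\psi$, and (7) gives $(X-yI)(M_r\psi+\psi_Y/t)=0$. Therefore
$$M_r\psi+\psi_Y/t=h\psi$$
for a meromorphic function $h$ on $C$.

Near $q_i$ we have $P_j\psi=\delta_{ij}\psi$, and $\psi_Y/t$ is holomorphic by (7). So $h-r_i$ is holomorphic at $q_i$. At all other points of $C$, including the poles of $t$, the matrix $tM_r$ is holomorphic. Since $\psi$ has no zeros, $th$ is holomorphic there too.

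Let $\mathcal H$ be the space of meromorphic differentials on $C$ whose poles are bounded by $D$. By the Riemann–Roch theorem, $\dim\mathcal H=\sum(g_k+e_k-1)=\gamma$. For $\eta\in\mathcal H$, the differential $h\eta=(th)(\eta/t)$ has poles only at the $q_i$. The residue theorem gives
$$\sum_i\operatorname{Res}_{q_i}(r_i\eta)=0\qquad\text{for all }\eta\in\mathcal H.\tag{8}$$
A nonzero $\eta$ has a nonzero Taylor series at some $q_i$, so (8) imposes $\gamma$ independent linear conditions on $r$.

We have shown that $u^{-1}(W)$ has codimension at least $\gamma$ in $\mathcal R$. Hence $\dim(W+U)\ge\dim W+\gamma$, and the theorem follows from (5). ∎

For regular $Q$, define
$$\gamma(Q)=\sum_k(g_k+e_k-1),$$
where the sum runs over the irreducible factors $f_k$ of multiplicity one in $\det Q$, and $e_k,g_k$ are the degree and geometric genus of $f_k=0$.

**Theorem 2.5.** *Let $Q$ be regular. Every linear space $\mathbb V$ of $N\times N$ pencils satisfying (3), and in particular every vector space of linearizations of order $N$, has*
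$$\dim\mathbb V\le N^2+\binom N2-\gamma(Q).$$

**Proof:** After a generic affine change of $(\lambda,\mu)$, we may assume that $\det Q(0,0)\neq0$, and that each $f_k(\lambda,0)$ has $e_k$ roots, all of them simple roots of $\det Q(\lambda,0)$. Put $f=\det Q/\det Q(0,0)$. Then $\det L=f\cdot\det L(0,0)$ on $\mathbb V$. Multiplying $\mathbb V$ by a nonsingular constant matrix, we may also assume that it contains a pencil $I-\lambda A-\mu B_0$.

By Lemma 2.2, the image of $L\mapsto L(\lambda,0)$ has dimension at most $N^2$. The kernel has the form $\mu W$ for a linear space $W$ of constant matrices. For $B\in B_0+W$ we have $\det(I-\lambda A-\mu B)=f$, that is,
$$\det(yI-A-tB)=y^Nf(1/y,t/y).$$
The factors $p_k=y^{e_k}f_k(1/y,t/y)$ arise from the $f_k$ by a projective change of coordinates, so they are irreducible and have the same degrees and genera. The roots of $p_k(0,y)$ are the reciprocals of those of $f_k(\lambda,0)$, hence simple eigenvalues of $A$. Theorem 2.4 gives $\dim W\le\binom N2-\gamma(Q)$. ∎

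### 2.1 Construction of spaces of maximal dimension

Write $Q^{\rm top}=\sum_{i+j=d}\lambda^i\mu^jA_{ij}$. We call $Q$ *generic* if

1. $\det Q^{\rm top}(\lambda,1)$ has degree $dn$ and simple roots, and
2. $\det Q$ and its two partial derivatives have no common zero.

The projective curve $\det Q=0$ is then nonsingular of degree $dn$.

These conditions define a nonempty Zariski open set of polynomials (1). To see that it is nonempty, take $Q$ satisfying condition 1. By Sard's theorem, for almost every constant matrix $K$ the map $Q+K$ is transversal to the manifolds of matrices of fixed rank. It then misses the matrices of corank at least two, which have codimension four, and satisfies condition 2.

**Theorem 2.6.** *Let $Q$ be a generic $n\times n$ polynomial of degree $d\ge1$, and let $N\ge dn$. The largest dimension of a vector space of linearizations of $Q$ of order $N$ is*
$$N^2+\binom N2-\binom{dn}2.$$

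**Proof:** Put $m=dn$. A nonsingular plane curve of degree $m$ is irreducible of genus $\binom{m-1}2$. Hence $\gamma(Q)=\binom{m-1}2+m-1=\binom m2$, and Theorem 2.5 gives the upper bound.

For the construction, take the linearization $L_0$ of order $m$ given in the Appendix, and put $k=N-m$. Consider all pencils
$$\begin{bmatrix}GL_0(\lambda,\mu)&E(\lambda,\mu)\\0&T(\lambda,\mu)\end{bmatrix},\tag{9}$$
where $G$ is a constant $m\times m$ matrix, $E$ is an $m\times k$ pencil, and $T$ is an upper triangular $k\times k$ pencil with constant diagonal.

If $G$ and the diagonal of $T$ are nonsingular, then $T$ is unimodular. Block row operations then reduce (9) to $\operatorname{diag}(L_0,I_k)$. So the pencils (9) form a vector space of linearizations, of dimension
$$m^2+3mk+k+3\binom k2=N^2+\binom N2-\binom m2.\qquad∎$$

**Corollary 2.7.** *For a generic quadratic $Q$, the largest vector space of linearizations of order $3n$ has dimension $(23n^2-n)/2$.*

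**Remark 2.8.** The construction (9) applies to any regular $Q$ with a linearization of some order $m\le N$. For such $Q$, the maximum lies between $N^2+\binom N2-\binom m2$ and $N^2+\binom N2-\gamma(Q)$.

## 3 Linearizations in the ansatz space

Now let $d=2$ and $\Lambda=[\lambda\ \ \mu\ \ 1]^T$. The space $\mathbb L(Q)$ consists of the $3n\times3n$ pencils with $L\cdot(\Lambda\otimes I_n)=v\otimes Q$ for some $v\in\mathbb C^3$. By [1, Section 2], their coefficients are
$$\begin{aligned}
\widehat A_1&=[\,v\otimes A_{20}\quad -Y+v\otimes A_{11}\quad -Z_1+v\otimes A_{10}\,],\\
\widehat A_2&=[\,Y\quad v\otimes A_{02}\quad -Z_2+v\otimes A_{01}\,],\\
\widehat A_3&=[\,Z_1\quad Z_2\quad v\otimes A_{00}\,],
\end{aligned}$$
with arbitrary $Y,Z_1,Z_2\in\mathbb C^{3n\times n}$. Put $G=[\,Z_1\ \ Z_2\ \ v\otimes I_n\,]$. Let $\Pi_i$ select the $i$th block row, and write $T_i=\Pi_iG^{-1}Y$ when $G$ is nonsingular.

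**Lemma 3.1.** *Let $Q$ be a regular quadratic. A pencil in $\mathbb L(Q)$ is a linearization if and only if $G$ is nonsingular and every linear combination of $T_1$ and $T_2$ is nilpotent.*

**Proof:** Replacing the third block column of $L$ by $L\cdot(\Lambda\otimes I_n)$ is a unimodular operation. It turns $L$ into
$$[\,Z_1+\mu Y\quad Z_2-\lambda Y\quad v\otimes I_n\,]
\begin{bmatrix}I&0&0\\0&I&0\\\lambda A_{20}&\lambda A_{11}+\mu A_{02}&Q\end{bmatrix}.$$
The second factor is unimodularly equivalent to $\operatorname{diag}(Q,I_{2n})$. As $Q$ is regular, $L$ is a linearization exactly when the first factor is unimodular. This requires its value $G$ at the origin to be nonsingular, and in that case
$$\det L=\det G\cdot\det(I+\mu T_1-\lambda T_2)\cdot\det Q.\tag{10}$$
The middle factor is constant exactly when all $\mu T_1-\lambda T_2$ are nilpotent. ∎

Charbonnel and Moreau [5, Theorem 1] proved that the pairs of $n\times n$ matrices whose linear combinations are all nilpotent form a variety of pure dimension $3\binom n2$. Since $(G,T_1,T_2,T_3)$ are coordinates on the open set $\det G\ne0$, we obtain the following.

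**Corollary 3.2.** *For a regular quadratic $Q$, the linearizations have pure codimension $n(n+3)/2$ in $\mathbb L(Q)$.*

In particular, the assertion in [4, Section 3] that almost all pencils in $\mathbb L(Q)$ are linearizations does not hold.

**Theorem 3.3.** *Let $Q$ be a regular quadratic. The largest dimension of a vector space of linearizations contained in $\mathbb L(Q)$ is $\max\{7n^2+1,\ 6n^2+3\}$. This equals $7n^2+1$ for $n\ge2$.*

**Proof:** By Lemma 3.1, the two subspaces
$$\{v\in\mathbb Ce_1,\ Y\in e_1\otimes\mathbb C^{n\times n}\}\qquad\text{and}\qquad\{Y=0\},$$
where $e_1=[1\ 0\ 0]^T$, are vector spaces of linearizations. Both arise from the constructions of [1]. Their dimensions are $7n^2+1$ and $6n^2+3$.

Conversely, let $\mathbb V\subset\mathbb L(Q)$ be a vector space of linearizations, and let $s\in\{1,2,3\}$ be the dimension of its space of ansatz vectors. Let $\mathcal G$ and $\mathcal Y$ be the image and kernel of the map $L\mapsto G$ on $\mathbb V$. We regard $\mathcal Y$ as a space of matrices $Y$. The space $\mathcal G$ lies in an ambient space of dimension $6n^2+s$.

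Take a nonsingular $G\in\mathcal G$, with ansatz vector $v$, and take $Y\in\mathcal Y$. Apply (3) and (10) to two preimages of $G$ that differ by $Y$. The linear terms in $\lambda,\mu$ give
$$\operatorname{tr}(\Pi_iG^{-1}Y)=0,\qquad i=1,2.$$
This holds for every nonsingular $G\in\mathcal G$, so we may differentiate it in a direction $[\,\dot Z_1\ \ \dot Z_2\ \ \dot v\otimes I\,]\in\mathcal G$. With $T_j=\Pi_jG^{-1}Y$, we get
$$\operatorname{tr}\Big(\Pi_iG^{-1}\big(\dot Z_1T_1+\dot Z_2T_2+(\dot v\otimes I)T_3\big)\Big)=0,\qquad i=1,2.\tag{11}$$

Put $u_v=\dim(\mathcal Y\cap(v\otimes\mathbb C^{n\times n}))$. As $Y$ ranges over $\mathcal Y$, the pairs $(T_1,T_2)$ form a space of dimension $\dim\mathcal Y-u_v$. On the part $\dot v=0$ of the ambient space, the four blocks $\Pi_iG^{-1}\dot Z_j$ with $i,j\in\{1,2\}$ vary independently. So the equations (11) have rank at least $2(\dim\mathcal Y-u_v)$, and
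$$\dim\mathbb V=\dim\mathcal G+\dim\mathcal Y\le6n^2+s+2u_v-\dim\mathcal Y.$$

If $s=1$, then $u_v\le\min\{n^2,\dim\mathcal Y\}$ gives $\dim\mathbb V\le7n^2+1$.

If $s\ge2$, there are two nonsingular members of $\mathcal G$ with independent ansatz vectors $v,v'$, because nonsingular matrices are dense in $\mathcal G$. Then $u_v+u_{v'}\le\dim\mathcal Y$. Using the smaller of $u_v,u_{v'}$ gives $\dim\mathbb V\le6n^2+3$. ∎

## 4 Linearizations of the quadratic two-parameter eigenvalue problem

Consider the problem
$$Q_i(\lambda,\mu)x_i=0,\qquad i=1,2,\tag{12}$$
where $Q_i$ is an $n_i\times n_i$ quadratic. As in [1], a linearization of (12) is a pair of linearizations $L_i=A^{(i)}+\lambda B^{(i)}+\mu C^{(i)}$ of the $Q_i$. Definition 2.1 extends to linear spaces of such pairs.

The pair is *nonsingular* if $\Delta_0=B^{(1)}\otimes C^{(2)}-C^{(1)}\otimes B^{(2)}$ is nonsingular. By Atkinson's theorem [2, Chapter 8], this holds exactly when the two forms $\det(\lambda B^{(i)}+\mu C^{(i)})$ have no common zero other than the origin.

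**Corollary 4.1.** *Let $Q_1,Q_2$ be generic quadratics with $\det Q_1^{\rm top}$ and $\det Q_2^{\rm top}$ coprime. The largest vector space of linearizations of (12) of orders $N_i\ge2n_i$ has dimension*
$$\sum_{i=1}^2\left(N_i^2+\binom{N_i}2-\binom{2n_i}2\right).$$
*Among vector spaces of linearizations that contain a nonsingular linearization, of any orders, the largest dimension is $4n_1^2+4n_2^2$.*

**Proof:** A vector space of linearizations of (12) lies in the product of its two projections, and these are vector spaces of linearizations of $Q_1$ and $Q_2$. Theorem 2.6 gives the first bound, and a product of spaces (9) attains it.

The form $\det(\lambda B^{(i)}+\mu C^{(i)})$ is the part of degree $N_i$ in $\det L_i$. For a linearization, it is zero if $N_i>2n_i$ and a nonzero multiple of $\det Q_i^{\rm top}$ if $N_i=2n_i$. Orders below $2n_i=\deg\det Q_i$ are impossible. So a linearization is nonsingular exactly when $N_i=2n_i$ for both $i$, which gives the second assertion. ∎

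## 5 Conclusions

For a generic two-parameter matrix polynomial, the largest vector space of linearizations of any order $N\ge dn$ has dimension (2). For regular quadratics, the families of [1] have the largest possible dimension inside the ansatz space, but for generic quadratics larger spaces of the same order exist outside it. For nongeneric regular polynomials we have the bounds of Remark 2.8. The exact value in that case, and the classification of the extremal spaces, are not settled here.

## Appendix

We construct the linearization $L_0$ of order $dn$ used in Theorem 2.6. The construction is a block adaptation of Plestenjak's construction for scalar polynomials [14]. Special quadratic cases of order $2n$ appear in [9].

Let $Q$ be generic. Multiplying by $A_{d0}^{-1}$, assume that $A_{d0}=I$. We first recall a classical factorization [6]. The companion matrix of $Q^{\rm top}(\lambda,1)$ is diagonalizable, so the eigenvectors of $Q^{\rm top}(\lambda,1)$ span $\mathbb C^n$. Choose $n$ eigenpairs with independent eigenvectors, and let $S_d$ be the matrix having these eigenpairs. Then $\lambda I-S_d$ is a right factor. Repeating this gives
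$$Q^{\rm top}=D_1\cdots D_d,\qquad D_i=\lambda I-\mu S_i,$$
where the $S_i$ are diagonalizable and have pairwise disjoint spectra.

Let $L_0=(H_{ij})$ be the $d\times d$ block Hessenberg pencil with
$$H_{ii}=D_i+K_{ii},\qquad H_{ij}=K_{ij}\ \ (i<j),\qquad H_{i+1,i}=-I,$$
where the $K_{ij}$ are constant. Define $X_d=I$ and $X_{i-1}=\sum_{j\ge i}H_{ij}X_j$ for $i=d,\dots,1$. Then $L_0$ maps the block column $(X_1,\dots,X_d)$ to $(X_0,0,\dots,0)$. Deleting the first block row and last block column of $L_0$ leaves a unimodular matrix. Hence $L_0$ is a linearization of $X_0$.

It remains to arrange that $X_0=Q$. The part of degree $d$ in $X_0$ is $Q^{\rm top}$. For $1\le k\le d$, the part of degree $d-k$ equals
$$\sum_{i=1}^{d-k+1}D_1\cdots D_{i-1}\,K_{i,i+k-1}\,D_{i+k}\cdots D_d\tag{13}$$
plus terms that involve only the $D_i$ and blocks $K_{ij}$ with $j-i<k-1$.

Suppose that (13) vanishes. Let $z^TS_1=\sigma z^T$. Set $(\lambda,\mu)=(\sigma,1)$ and multiply (13) on the left by $z^T$. Only the first term survives. The matrices $D_j(\sigma,1)$ with $j>1$ are nonsingular, so $z^TK_{1,k}=0$. Such vectors $z$ span $\mathbb C^n$, and hence $K_{1,k}=0$. Cancelling $D_1$ and repeating shows that all the blocks $K_{i,i+k-1}$ vanish.

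Thus (13) is an injective linear map from these blocks to the homogeneous matrix polynomials of degree $d-k$. Both spaces have dimension $(d-k+1)n^2$, so it is bijective. We can therefore choose the blocks for $k=1,\dots,d$ in turn so that $X_0=Q$.
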